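# How ugly can it get? Square-root limits on the reversal of Bayesian model selection with i.i.d. data

Claude

*Autonomous unpublished manuscript*

**Significance.** When all compared models are wrong, the Bayesian method can support one model with near certainty and later support another just as strongly. We determine, in a normal-means problem, how often this can happen and how small a change in the data can cause it. The upper bounds hold for every prior. They also cover phylogenetic analysis of a fixed set of species with independent and identically distributed sites.

## Abstract

Yang and Zhu showed that the log posterior odds between two regular, distinct and equally wrong models behaves like a random walk. The posterior is then polarized, but its choice survives any random change to a vanishing fraction of the data. We ask how much of this picture holds for arbitrary priors when the data are independent and identically distributed (i.i.d.).

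First, the persistence can fail. Given any $m_n\le n$ with $m_n/\sqrt n\to\infty$, we construct two equally wrong bivariate normal models, with fixed priors, for which the posterior is polarized and adding or replacing $m_n$ of the $n$ observations gives an asymptotically independent winner. For means in the unit ball, this is impossible when $m_n=O(\sqrt n)$.

Second, we bound the expected number of reversals between models supported with log odds at least $L$. The bound holds for every prior, provided the Kullback–Leibler divergence is bounded and the uniform sampling error of the log likelihood has finite mean. Suppose the data are standard normal in dimension $d\ge2$, the model means lie in the unit ball, $L\ge2$ and $n\ge CdL^2$. Then the worst case over priors is of exact order $\sqrt{nd}/L+\sqrt{n/L}$. On a finite sample space, every fixed prior that the data do not rule out gives $O(\sqrt n)$ expected reversals for $L>1$, the order attained by the fair-coin paradox.

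## Introduction

Bayesian analyses of molecular sequences often attach probabilities near 100% to conflicting trees. Yang and Zhu [1] explained this by classifying comparisons between equally right or equally wrong models. The posterior probability of a model may converge to a constant ("good"), to a nondegenerate distribution ("bad"), or to a random choice between 0 and 1 ("ugly"). In the last case, foreshadowed by Berk [2], the log odds is essentially a random walk. Later work treated near ties and bagged posteriors [3], the sampling variance of Bayes factors [4], and the bootstrap [5].

The random-walk description also carries some reassurance. A random walk crosses a fixed interval only about $\sqrt n$ times in $n$ steps, and its sign rarely changes when $o(n)$ steps are added or redrawn. The description assumes, however, that each model has one best-fitting parameter value and a regular prior. Marginal likelihoods are regarded as fragile more generally [6], and a few genes can decide the outcome of a phylogenomic study [7]. It is therefore useful to know what Bayes' rule guarantees without such assumptions.

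If the data are drawn from the prior predictive distribution, posterior probabilities are martingales. The upcrossing inequalities of Doob and Dubins then bound the expected number of reversals by a constant [8, 9]. Misspecification destroys the martingale property. The closest substitute we know is due to Devroye, Lugosi and Neu [10], who bound by $O(\sqrt{n\log K})$ the expected number of lead changes among $K$ independent random walks added to fixed loss sequences. Log marginal likelihoods are dependent, and their drifts change as the parameters are learned, so that bound does not apply to them.

Here we prove an upcrossing inequality for misspecified models with arbitrary priors. We then use three normal-means problems to show that its two terms are both needed, and that the persistence scale can fall from $n$ to $\sqrt n$ but no further. The main text states the results and the constructions. Proofs are in the Appendix.

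## Results

### Problem description

The observations $x_1,x_2,\ldots$ are i.i.d. with density $g$. A parameter space $\Theta$, with densities $f(x|\theta)$, is partitioned into finitely or countably many models $H_k$. The prior $\pi$ is any probability measure on $\Theta$, and $P_k$ is the posterior probability of $H_k$.

Fix a threshold $L\ge1$. A dataset returns the **verdict** $H_k$ if
$$\log\{P_k/(1-P_k)\}\ge L.$$
For example, $L=\log 99$ corresponds to 99% support. Two datasets **conflict** if both return a verdict and the verdicts differ.

List the verdicts from the first $t$ observations for $t=0,\ldots,n$, skipping times with no verdict. The number of changes in this list is the number of **reversals**, $N_n$.

We alter a dataset $\boldsymbol x$ of size $n$ in two ways. **Addition** appends $m$ fresh observations from $g$. **Replacement** substitutes fresh observations for the first $m$. The altered dataset is $\boldsymbol x'$.

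Let $\ell_\theta(x)=\log\{g(x)/f(x|\theta)\}$. Its mean $D(\theta)$ is the Kullback–Leibler (K-L) divergence, and $\hat D_t(\theta)$ is its average over the first $t$ observations. Define
$$
B=\sup_\theta D-\inf_\theta D,\qquad 
\gamma_t=\mathbb E\sup_\theta\{D(\theta)-\hat D_t(\theta)\},\qquad 
\Gamma_n=\sum_{t=1}^n\gamma_t ,
$$
where the supremum is assumed measurable. None of these quantities involves the prior.

Our examples extend the fair-balance problem of [1] to **$d$ fair balances**. The truth is $\mathbb N(0,I_d)$. Each model is a set of distributions $\mathbb N(\mu,I_d)$ with biases $|\mu|\le1$. If $S_t$ is the sum of the first $t$ observations, then $D(\mu)=|\mu|^2/2$ and $D-\hat D_t=\mu\cdot S_t/t$. Hence
$$
B\le\tfrac12,\qquad \gamma_t\le\sqrt{d/t},\qquad \Gamma_n\le2\sqrt{nd}. \tag{1}
$$

### Limits on reversal under arbitrary priors

**Theorem 1.** *Suppose that $D$ is bounded and every $\gamma_t$ is finite. The following hold for every prior, every partition into models, and every $L\ge1$.*

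*(a) The number of reversals satisfies*
$$
\mathbb E N_n\le \frac{12\,\Gamma_n}{L}+22\sqrt{\frac{nB}{L}}+4. \tag{2}
$$

*(b) Under replacement of $m$ observations,*
$$
\mathbb P\{\boldsymbol x\text{ and }\boldsymbol x'\text{ conflict}\}\le\frac{m\gamma_n}{L\tanh(L/2)}. \tag{3}
$$

The first term of (2) accounts for reversals caused by sampling noise. The second accounts for those caused by the posterior moving toward less wrong parameter values. The main step in the proof shows that the posterior mean of $D$ stays close to its own running minimum.

Part (b) is a short consequence of an identity for Gibbs posteriors, given for $m=1$ by Aminian et al. [11, Theorem 4]. Problems 1 and 2 show that the scale it identifies is the right one.

### Problem 1. Two fair balances (equally wrong models with fixed priors)

Take $d=2$, with biases $\mu=(\cos2\pi\theta,\sin2\pi\theta)$ on the unit circle. Every parameter value is equally wrong, with $D=\frac12$. At each **level** $j=0,1,2,\ldots$, assign angles (modulo 1) to the two models as follows:
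$$
H_1:\ \theta=(a+\tfrac14)2^{-j},\qquad 
H_2:\ \theta=(a-\tfrac14)2^{-j},\qquad a=0,\ldots,2^j-1. \tag{4}
$$
All these angles are different. Give each angle of level $j$ prior mass proportional to $e^{-c_j}$, where $c_j=\lambda_1+\cdots+\lambda_j$ and $\lambda_j\ge1$ increases slowly to infinity. The prior is proper. The two models are mirror images, each with prior probability $\frac12$.

Call a comparison **fickle at scale $m_n$** if, when $m_n$ observations are added or replaced,
$$
\big(P_1(\boldsymbol x),P_1(\boldsymbol x')\big)\ \longrightarrow\ \text{the uniform distribution on }\{0,1\}^2 \tag{5}
$$
in distribution as $n\to\infty$.

**Theorem 2.** *Let $1\le m_n\le n$.*

*(a) If $m_n/\sqrt n\to\infty$, there is a fixed sequence $(\lambda_j)$ for which comparison (4) is fickle at scale $m_n$, under both addition and replacement.*

*(b) If $m_n=O(\sqrt n)$, no comparison of two models for a fixed number of fair balances, with a fixed prior, is fickle at scale $m_n$ under either operation.*

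On a single dataset, this example has the same limiting distribution as the ugly case of [1]. The difference appears when two investigators share all but, say, $n^{0.51}$ of their observations. In the ugly case they agree with probability tending to one. Here both are nearly certain, yet they agree only half the time. In the language of Boolean functions, the verdict is noise sensitive [12].

The models in (4) are interleaved. Some closeness of this kind is necessary, because separated models keep the persistence of a random walk under every prior.

**Proposition 3.** *For $d$ fair balances and two models, suppose every bias in $H_1$ is at distance at least $\delta$ from every bias in $H_2$. Under replacement of $m$ observations, every prior satisfies*
$$\mathbb E|P_1(\boldsymbol x)-P_1(\boldsymbol x')|\le3\delta^{-2}\sqrt{md/n}.$$

### Problem 2. Many fair balances (equally wrong models of any dimension)

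By (1) and (3), replacement rarely produces a conflict when $m$ is much smaller than $L\sqrt{n/d}$. This scale is attained by a random construction. We choose a list of unit biases at random, give them power-law prior weights, and assign each to a model by tossing a coin.

**Theorem 4.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. Let $d\ge2$, $L\ge2$, $n\ge C_\varepsilon dL^2$ and*
$$C_\varepsilon L\sqrt{n/d}\le m\le n.$$
*Then there are two disjoint models of unit biases, and a prior, for which replacement of $m$ observations gives a conflict with probability at least $\frac12-\varepsilon$. The models and prior may depend on $\varepsilon,n,m,d,L$.*

When $d$ is proportional to $n/L^2$, replacing a number of observations of order $L^2$ is thus enough, however large the dataset. The same construction produces order $\sqrt{nd}/L$ reversals.

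### Problem 3. A ladder of biases (parameter values that are not equally wrong)

Reversals can also occur without help from noise. Place biases $1,1-\delta,1-2\delta,\ldots$ on one balance, and assign them alternately to $H_1$ and $H_2$. Give the smaller biases much less prior mass. As data accumulate, the posterior steps down the ladder and reverses its verdict at every step. Suitable spacing gives order $\sqrt{n/L}$ reversals.

Problems 2 and 3 together match Theorem 1.

**Theorem 5.** *There are absolute constants $c,C>0$ such that, for $d\ge2$ fair balances, $L\ge2$ and $n\ge CdL^2$,*
$$
c\left(\frac{\sqrt{nd}}L+\sqrt{\frac nL}\right)\le\sup\mathbb E N_n\le C\left(\frac{\sqrt{nd}}L+\sqrt{\frac nL}\right). \tag{6}
$$
*The supremum is over all models and priors. Two models suffice for the lower bound.*

Raising the threshold therefore reduces the worst-case number of reversals in proportion to $1/L$ while $L<d$. Beyond that point the reduction is only $1/\sqrt L$.

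### Fair-coin paradox and Bayesian phylogenetics

An alignment for a fixed set of species has finitely many possible site patterns. On a finite sample space, the boundedness assumption in Theorem 1 can be removed.

Discard outcomes with $g(x)=0$, and suppose $\pi\{D<\infty\}>0$. Regard each $\ell_\theta$ with $D(\theta)<\infty$ as a vector indexed by the outcomes. Let $\mathcal C$ be the closed support of the prior on these vectors. Let $\mathcal C^*$ be the nonempty compact subset on which $D$ is smallest. Its Gaussian width is
$$
w=\mathbb E\max_{\ell\in\mathcal C^*}Z\cdot\ell,\qquad Z\sim\mathbb N\big(0,\operatorname{diag}(g)-gg^T\big).
$$

**Corollary 6.** *On a finite sample space, for every fixed prior with $\pi\{D<\infty\}>0$ and every $L>1$,*
$$
\limsup_{n\to\infty}\frac{\mathbb E N_n}{\sqrt n}\le\frac{24\,w}{L}. \tag{7}
$$
*In particular, $\mathbb EN_n=o(\sqrt n)$ if $\mathcal C^*$ is a single point.*

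With i.i.d. sites, this covers every substitution model and every such prior on trees and branch lengths. It needs no identifiability or smoothness, and best-fitting values may lie on the boundary. The verdict may concern the whole tree or the presence of one clade.

In the fair-coin paradox of [1], a fair coin is analyzed with the models $p=0.4$ and $p=0.6$. There
$$
\mathbb EN_n\sim\frac{w\sqrt n}{L^+},\qquad w=\frac{\log1.5}{\sqrt{2\pi}}, \tag{8}
$$
where $L^+$ is $L$ rounded up to a multiple of $\log1.5$. So the simplest ugly example attains (7) up to an absolute constant.

## Discussion

### What survives of the random walk

The random-walk description in [1] implies both that reversals are infrequent and that verdicts are persistent. The first property is robust. For a fixed number of balances or a finite sample space, no fixed prior raises the expected number of reversals above order $\sqrt n$.

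The second property depends on the models. A random walk makes its reversals in bursts, separated by long quiet periods. Problem 1 spreads reversals over all sample sizes, so that nearly half of all windows of length $m_n$ end in a conflict. The distribution of $P_1$ at a single sample size, on which the classification in [1] rests, cannot distinguish these two behaviors.

### Limitations

Our examples are designed to be extreme, and we do not claim that standard phylogenetic priors are fickle. The priors in Problems 2 and 3 depend on $n$, whereas the prior in Problem 1 does not. We have not optimized the constants. The bounds concern random changes to i.i.d. data, so they do not cover deliberate removal of influential sites or dependence among sites.

## Appendix

### General theory: proof of Theorem 1

Write $\pi_t$ for the posterior after $t$ observations and $\pi_t(\cdot)$ for integration over $\theta$. Write $\mathbb E_t$ for expectation given those observations. Put
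$$
\bar D_t=\pi_t(D),\qquad y_t=\min_{s\le t}\bar D_s,\qquad 
z_{t+1}=-\log\pi_t\big(e^{-\ell(x_{t+1})}\big),\qquad v_t=\bar D_t-\mathbb E_tz_{t+1}.
$$
By Jensen's inequality, $v_t\ge0$. This is the expected mixability gap, whose role under misspecification is discussed in [13]. The second inequality in the next lemma is a version of the "be-the-leader" argument of online learning [14].

**Lemma.** *With $V=\Gamma_n+B$, every prior satisfies*
$$
\mathbb E\sum_{t<n}(\bar D_t-y_t)\le\mathbb E\sum_{t<n}v_t\le V. \tag{9}
$$

*Proof.* Bayes' rule gives $d\pi_{t+1}/d\pi_t=\exp\{z_{t+1}-\ell(x_{t+1})\}$. Relative entropy is nonnegative, so
$$z_{t+1}\ge\pi_{t+1}(\ell(x_{t+1})). \tag{10}$$

We first check integrability. Since $\mathbb Ee^{-\ell_\theta}\le1$, we have $\mathbb E|\ell_\theta|\le D(\theta)+2$. The variable $z_{t+1}$ is integrable, because $z_{t+1}\le\pi_t(\ell(x_{t+1}))$ and $\mathbb Ee^{-z_{t+1}}\le1$. By (10) and symmetry, each $\pi_t(\ell(x_i))$ with $i\le t$ has an integrable upper bound. Their sum is at least $-t\sup(D-\hat D_t)$, so each is integrable.

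The posterior is symmetric in the observations. Hence (10) gives
$$\mathbb Ez_{t+1}\ge\mathbb E\pi_{t+1}(\hat D_{t+1})\ge\mathbb E\bar D_{t+1}-\gamma_{t+1}.$$
Thus $\mathbb Ev_t\le\mathbb E\bar D_t-\mathbb E\bar D_{t+1}+\gamma_{t+1}$. Summing proves the second inequality in (9).

For the first, let $\tau(t)$ be the earliest time $s\le t$ with $\bar D_s=y_t$. The times $0,\ldots,n-1$ split into intervals $[s,s')$ on which $\tau(t)=s$. On each interval, Bayes' rule and Jensen's inequality give
$$
\sum_{t=s}^{s'-1}z_{t+1}=-\log\pi_s\Big(\exp\Big\{-\sum_{t=s}^{s'-1}\ell(x_{t+1})\Big\}\Big)\le\sum_{t=s}^{s'-1}\pi_s(\ell(x_{t+1})).
$$
Therefore $\sum_{t<n}z_{t+1}\le\sum_{t<n}\pi_{\tau(t)}(\ell(x_{t+1}))$ almost surely. The measure $\pi_{\tau(t)}$ is known at time $t$, so the $t$th term on the right has conditional mean $y_t$. Taking expectations gives $\mathbb E\sum(\bar D_t-v_t)\le\mathbb E\sum y_t$. ∎

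**Part (a) for two models.** We may assume that both models have positive prior mass. A superscript $k$ refers to the prior conditioned on $H_k$, and $k'$ denotes the other model. Put $e_t^k=\bar D^k_t-y^k_t\ge0$. The lemma applies to the full prior and to both conditioned priors, so
$$\mathbb E\sum_{t<n}(e^1_t+e^2_t+v_t)\le3V. \tag{11}$$

Fix $\eta>0$. We define a *favorite* model at each time. At time 0 it is a model with the smaller $y^k_0$. The favorite switches from $k$ to $k'$ as soon as $y^k_t>y^{k'}_t+\eta$. Both $y^1_t$ and $y^2_t$ are nonincreasing. So at each switch, their minimum is lower by more than $\eta$ than at the preceding switch, or at time 0. The number $Q$ of switches therefore satisfies $Q\le B/\eta$.

Let $Y^k_t=-\log P_k\ge0$, evaluated at time $t$. Its increment is $z^k_{t+1}-z_{t+1}$. If $k$ is the favorite at time $t$, then
$$
\mathbb E_t(Y^k_{t+1}-Y^k_t)\le\bar D^k_t-\bar D_t+v_t
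=P_{k'}(\bar D^k_t-\bar D^{k'}_t)+v_t\le e^k_t+\eta+v_t. \tag{12}
$$

We now adapt Doob's upcrossing argument. Open an interval at a time $t<n$ whenever none is open and the verdict is the current favorite $k$. Close it at the first later time when the verdict is $k'$, the favorite switches, or time $n$ is reached. A new interval may open at a closing time. The *gain* of an interval is the change in $Y^k$ across it.

Let $U$ count the intervals that close with verdict $k'$. At opening, $Y^k\le\log(1+e^{-L})<\frac12$. At a verdict $k'$, we have $Y^k\ge\log(1+e^L)$. So each of these $U$ intervals gains at least $L$. There are at most $Q+1$ other intervals, and each gains at least $-\frac12$.

Whether the step from $t$ to $t+1$ belongs to an interval, and for which $k$, is known at time $t$. Equations (11) and (12) therefore give
$$L\,\mathbb EU\le3V+n\eta+\tfrac12(B/\eta+1).$$

At most $Q$ reversals involve successive verdicts that are separated by a switch of favorite. Within a period of constant favorite, each reversal away from the favorite closes one of the $U$ intervals. Reversals toward the favorite number at most one more per period. Hence $N_n\le2U+2Q+1$.

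Take $\eta=\sqrt{BL/n}$, or let $\eta\downarrow0$ if $B=0$. Since $L\ge1$,
$$\mathbb EN_n\le6V/L+5\sqrt{nB/L}+2. \tag{13}$$

**Part (a) for any number of models.** Merge the models into two groups by independent fair coin tosses. A verdict for a model is also a verdict for its group. Each reversal joins models in different groups with probability $\frac12$, and inserting further verdicts into a list cannot reduce its number of changes. So $\mathbb EN_n$ is at most twice the bound (13).

If $B/L\le n$, then $B/L\le\sqrt{nB/L}$, and (2) follows. Otherwise (2) follows from $N_n\le n$.

**Part (b).** Let $M(\boldsymbol x)=\pi(\exp\{-\sum_i\ell(x_i)\})$. Its logarithm equals $-\sum_t z_t$ and is integrable. The two posteriors satisfy
$$
D_{\rm KL}(\pi_{\boldsymbol x},\pi_{\boldsymbol x'})=\log\frac{M(\boldsymbol x')}{M(\boldsymbol x)}+\sum_{i\le m}\pi_{\boldsymbol x}\big(\ell(x_i')-\ell(x_i)\big).
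$$
The first term has mean zero. By symmetry, the sum has mean $m\,\mathbb E\pi_{\boldsymbol x}(D-\hat D_n)\le m\gamma_n$.

Put $\alpha=1/(1+e^L)$. In a conflict, some model has probability at least $1-\alpha$ under $\pi_{\boldsymbol x}$ and at most $\alpha$ under $\pi_{\boldsymbol x'}$. By the data-processing inequality, the divergence is then at least $(1-2\alpha)L=L\tanh(L/2)$. Markov's inequality gives (3). ∎

### Analysis of Problem 1

Let $S$ and $S'$ be the sums of $\boldsymbol x$ and $\boldsymbol x'$. Under either operation,
$$
S'=\rho S+\sigma W,\qquad 0\le\rho\le1,\qquad \sigma^2\ge m, \tag{14}
$$
where $W$ is standard normal and independent of $S$. For addition, $\rho=1$ and $\sigma^2=m$. For replacement, $\rho=1-m/n$ and $\sigma^2=m(2-m/n)$. With unit biases, the posterior depends on the data only through their sum.

**Proof of Theorem 2(a).**

*Step 1: choice of prior and scale.* Put $\omega_j=\inf_{n\ge j}m_n/\sqrt n$ for $j\ge1$. Define
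$$\lambda_0=1,\qquad \lambda_j=\min\{2\lambda_{j-1},\max(1,\sqrt{\omega_j})\}.$$
Then $\lambda_j$ is nondecreasing, tends to infinity, and satisfies $\lambda_n=o(m_n/\sqrt n)$.

Let $J$ be the largest integer with $4^J\lambda_J\le\sqrt n$, and write $\lambda=\lambda_J$. As $n\to\infty$, both $J$ and $\lambda$ tend to infinity. Moreover,
$$
\lambda4^J\le\sqrt n<8\lambda4^J,\qquad 
\lambda\sqrt n/m_n\to0,\qquad 
c_{J+i}\ge c_J+i\lambda\quad(i\ge-J). \tag{15}
$$

Write $S=R(\cos2\pi u,\sin2\pi u)$, and define $R',u'$ from $S'$ in the same way. The angle $u$ is uniform and independent of $R$. An atom $\theta$ of level $j$ has posterior mass proportional to $e^{-E_\theta}$, where
$$E_\theta=c_j+2R\sin^2\pi(u-\theta).$$

Fix $\varepsilon>0$. By (15), there is a constant $A$ such that $R$ and $R'$ both lie in $[\lambda4^J/A,\ A\lambda4^J]$ with probability at least $1-\varepsilon$. We condition on such radii. All estimates below are uniform in them, and Steps 2 and 3 apply equally to $S'$.

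*Step 2: only boundedly many atoms matter.* Let $r_\theta$ be $2^J$ times the distance from $u$ to $\theta$ modulo 1. Then
$$8\lambda r_\theta^2/A\le E_\theta-c_j\le20A\lambda r_\theta^2.$$
On this scale, the atoms of level $J+i$ have spacing $2^{-i-1}$. So some atom of level $J$ has $r_\theta\le\frac14$, and hence $E_\theta\le c_J+2A\lambda$. Also, the sum of $e^{-r_\theta^2}$ over level $J+i$ is at most
$$2+2^{i+1}\sqrt\pi\le6\cdot2^{\max(i,0)}.$$
Once $4\lambda\ge A$, the atoms of level $J+i$ with $r_\theta\ge r$ therefore have total posterior mass at most
$$
6\cdot2^{\max(i,0)}\exp\{\lambda(2A-i-4r^2/A)\}. \tag{16}
$$

Choose a large integer $b$, depending only on $A$ and $\varepsilon$. Apply (16) with

- $r=0$ for $i>b$;
- $r=2^b$ for $|i|\le b$;
- $r=2^{|i|/2}$ for $i<-b$.

For $b$ large enough, each of the three sums over $i$ tends to zero as $\lambda\to\infty$.

For $i<-b$, the probability that some atom of level $J+i$ has $r_\theta<2^{|i|/2}$ is at most $2^{2-|i|/2}$. These probabilities sum to less than $\varepsilon$ for large $b$.

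Call an atom *near* if its level is within $b$ of $J$ and $r_\theta\le2^b$. We have shown that, with probability at least $1-\varepsilon$, the near atoms carry posterior mass $1-o(1)$.

*Step 3: one atom dominates.* Put $p=2^{b-J}$. The atoms of levels $J-b,\ldots,J+b$, with their weights and model labels, are invariant under rotation by $p$. To compare near atoms, we may therefore take $u$ uniform on $[0,p)$.

The atoms that can then be near lie in $[-p,2p]$. Their number is bounded in terms of $b$, and any two are at least $2^{-J-b-2}$ apart. For two such atoms,
$$\frac{d}{du}(E_\theta-E_{\theta'})=2\pi R\{\sin2\pi(u-\theta)-\sin2\pi(u-\theta')\}.$$
For small $p$, this derivative has constant sign on $[0,p)$. Its absolute value is at least $R|\theta-\theta'|\ge\lambda/(4Ap)$. Thus
$$\mathbb P\{|E_\theta-E_{\theta'}|\le\sqrt\lambda\}\le8A/\sqrt\lambda\to0.$$
A union bound over pairs, together with Step 2, shows that a single near atom carries mass $1-o(1)$ with probability at least $1-\varepsilon-o(1)$.

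Let $\Delta(R,u)$ be the log posterior odds of $H_1$ computed from levels $J-b,\ldots,J+b$ alone. On the event just described,
$$\Delta(R,u)\ne0,\qquad P_1=\mathbf 1\{\Delta(R,u)>0\}+o(1). \tag{17}$$
The function $\Delta(R,\cdot)$ has period $p$. It is odd, because reflection exchanges the two models.

*Step 4: independence.* By (14), given the radii, $u$ is uniform and $u'-u$ is independent of it. The density of $u'-u$ is
$$\varphi(v)\propto e^{\kappa\cos2\pi v},\qquad \kappa=\rho RR'/\sigma^2.$$
This density is unimodal on the circle, with maximum $O(1+\sqrt\kappa)$. Its total variation is therefore $O(1+\sqrt\kappa)$. By (15),
$$\kappa p^2\le A^24^b\lambda\sqrt n/m_n\to0.$$
The Riemann sums $p\sum_{i=0}^{1/p-1}\varphi(v+ip)$ differ from 1 by at most $p$ times the variation of $\varphi$. So they tend to 1 uniformly in $v$. It follows that $u$ and $u'$, reduced modulo $p$, are within total variation distance $o(1)$ of independent uniform variables.

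Since $\Delta$ is odd and periodic, the joint law of the signs of $\Delta(R,u)$ and $\Delta(R',u')$ is asymptotically invariant under changing either sign. By (17), each of the four limits in (5) has probability $\frac14+O(\varepsilon)+o(1)$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

**Proof of Theorem 2(b).** Property (5) implies that the conflict probability tends to $\frac12$ for every fixed $L$. For replacement, this contradicts (1) and (3) when $L$ is large.

For addition, a conflict between sizes $t$ and $t+m_t$ requires a reversal in $(t,t+m_t]$. For $n\le t<2n$, each time lies in $O(\sqrt n)$ of these windows. By (1) and (2), the sum of the $n$ conflict probabilities is at most
$$O(\sqrt n)\,\mathbb EN_{4n}=O(n/\sqrt L+\sqrt n),$$
with constants independent of $L$. For large $L$, this is incompatible with a sum asymptotic to $n/2$. ∎

**Proof of Proposition 3.** Regard $P_1$, the posterior mean $\bar\mu$ and the posterior covariance $\Sigma$ as functions of $S$. The Jacobian of $\bar\mu$ is $\Sigma$. Gaussian integration by parts gives
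$$\mathbb E\operatorname{tr}\Sigma=\mathbb E(S\cdot\bar\mu)/n\le\sqrt{d/n}.$$
The trace is half the mean squared distance between two independent posterior draws, so $\operatorname{tr}\Sigma\ge\delta^2P_1P_2$. Also, $\nabla P_1$ is $P_1P_2$ times the difference between the two within-model posterior means. Hence
$$\mathbb E|\nabla P_1|\le2\,\mathbb E(P_1P_2)\le2\delta^{-2}\sqrt{d/n}.$$

We finish with the rotation argument of Maurey and Pisier [15]. Let $\tilde S$ be an independent copy of $S$, and put $S_\phi=S\cos\phi+\tilde S\sin\phi$. The pair $(S,S')$ has the law of $(S,S_{\phi_0})$, where
$$\phi_0=\arccos(1-m/n)\le\tfrac\pi2\sqrt{m/n}.$$
The derivative of $S_\phi$ is $\mathbb N(0,nI_d)$ and independent of $S_\phi$. Integrating along the path gives
$$\mathbb E|P_1(S)-P_1(S')|\le\phi_0\sqrt{2n/\pi}\ \mathbb E|\nabla P_1|\le\sqrt{2\pi}\,\delta^{-2}\sqrt{md/n}.\qquad∎$$

### Analysis of Problem 2

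**Proof of Theorem 4.** We use the normalized stable weights of Kingman [16]. Their invariance under reweighting is familiar from the random energy model [17] and from Poisson representations of sampling [18].

Assume $\varepsilon<1$ and put $\beta=\varepsilon/L\le\frac12$. Let $s_1<s_2<\cdots$ be a unit-rate Poisson process. Independently, draw $\mu_1,\mu_2,\ldots$ from the uniform distribution $\nu$ on the unit sphere, and assign each to $H_1$ or $H_2$ by a fair coin. Give $\mu_j$ prior mass proportional to $s_j^{-1/\beta}$. These weights are almost surely summable. We bound the conflict probability averaged over this random prior.

*Step 1: the leading atom usually gives a verdict.* Fix $S$. For a unit vector $\boldsymbol e$, define
$$\Psi(\kappa)=\log\int e^{\kappa\mu\cdot\boldsymbol e}\,d\nu,\qquad q_S(\mu)=\exp\{\beta\mu\cdot S-\Psi(\beta|S|)\}.$$
Then $q_S$ is a probability density with respect to $\nu$. The posterior mass of $\mu_j$ is proportional to $\{s_j/q_S(\mu_j)\}^{-1/\beta}$.

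By the Poisson mapping theorem, the points $(s_j/q_S(\mu_j),\mu_j)$ form a Poisson process with intensity $ds\otimes q_S\,d\nu$. Their ordered first coordinates $\xi_1<\xi_2<\cdots$ are thus a unit-rate Poisson process. The atom with the largest posterior mass, which we call the *leader*, has density $q_S$.

The odds against the leader are $(\xi_1/\xi_2)^{1/\beta}T$, where $T=\sum_{j\ge2}(\xi_2/\xi_j)^{1/\beta}$. The ratio $\xi_1/\xi_2$ is uniform on $(0,1)$ and independent of $T$. Conditioning on $\xi_2$ gives $\mathbb ET=1+2\beta/(1-\beta)\le3$. So the probability that these odds exceed $e^{-L}$ is
$$
\mathbb E\{1-(e^LT)^{-\beta}\}\le\beta(L+\log3)\le2\varepsilon. \tag{18}
$$

*Step 2: the leader usually changes.* For fixed $S$ and $S'$, the leaders have densities $q_S$ and $q_{S'}$. The probability that they coincide is at most $\int\min(q_S,q_{S'})\,d\nu$. This in turn is at most
$$
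\int\sqrt{q_Sq_{S'}}\,d\nu=\exp\Big\{\Psi\big(\tfrac\beta2|S+S'|\big)-\tfrac12\Psi(\beta|S|)-\tfrac12\Psi(\beta|S'|)\Big\}. \tag{19}
$$

We claim that $\Psi'(\kappa)\ge\frac13$ for $\kappa\ge2d$. Let $X=\mu\cdot\boldsymbol e$ under the tilted density $e^{\kappa X-\Psi(\kappa)}$, so that $\Psi'=\mathbb EX\le1$. The radial function $s\mapsto\int e^{\mu\cdot s}d\nu$ equals its own Laplacian. This gives
$$\mathbb EX^2=1-(d-1)\Psi'/\kappa\ge\tfrac12.$$
By the symmetry of $\nu$ and the concavity of $\tanh$ on $[0,\infty)$,
$$\mathbb EX=\mathbb E\{|X|\tanh(\kappa|X|)\}\ge\tanh(\kappa)\,\mathbb EX^2\ge\tfrac13 ,$$
which proves the claim.

Put $G=|S|+|S'|-|S+S'|$. Since $\Psi$ is convex, (19) is at most $e^{-\beta G/6}$ whenever $\beta|S+S'|\ge4d$.

Let $S'_\perp$ be the component of $S'$ orthogonal to $S$. By (14), $|S'_\perp|^2/\sigma^2$ has the $\chi^2_{d-1}$ distribution. Each of $S$, $S'$ and $S+S'$ is centered isotropic normal, with coordinate variance in $[n/2,4n]$. The variables $\chi^2_j/j$, $j\ge1$, are bounded away from 0 and $\infty$ in probability, uniformly in $j$. So there is a constant $A$, depending only on $\varepsilon$, such that with probability at least $1-\varepsilon$,
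$$|S|,\,|S'|,\,|S+S'|\in\big[\sqrt{nd}/A,\ A\sqrt{nd}\big],\qquad |S'_\perp|^2\ge md/A.$$

If $\phi$ is the angle between $S$ and $S'$, then
$$G\,(|S|+|S'|+|S+S'|)=2|S||S'|(1-\cos\phi)\ge|S||S'|\sin^2\phi=\frac{|S|}{|S'|}|S'_\perp|^2.$$
On the above event, therefore, $G\ge m\sqrt{d/n}/(3A^4)$. For $C_\varepsilon$ large enough, the condition $n\ge C_\varepsilon dL^2$ gives $\beta|S+S'|\ge4d$. The condition $m\ge C_\varepsilon L\sqrt{n/d}$ then gives $e^{-\beta G/6}\le\varepsilon$. So the leaders coincide with probability at most $2\varepsilon$.

*Step 3: conclusion.* With probability at least $1-6\varepsilon$, the two leaders differ and each has log odds at least $L$. This event does not involve the model labels. Given the event, the labels of the leaders differ with probability $\frac12$. Hence
$$\mathbb P\{\text{conflict}\}\ge\tfrac12-3\varepsilon. \tag{20}$$
Some realization of the prior achieves at least this average. Replacing $\varepsilon$ by $\varepsilon/3$ proves the theorem. ∎

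### Analysis of Problem 3 and proof of Theorem 5

The upper bound in (6) follows from (1) and (2). For the lower bound, it is enough to attain each of the two terms separately.

**The term $\sqrt{nd}/L$.** The proof of (20) used only (14) and the range $[n/2,4n]$ of the variances. It therefore applies, with the same random prior, to the datasets of sizes $t$ and $t+m$ whenever $n/2\le t\le n-m$.

Take $\varepsilon=\frac1{12}$ and $m=\lceil C_\varepsilon L\sqrt{n/d}\rceil$. For $C$ large, $m\le n/8$, so $[n/2,n]$ contains at least $n/(4m)$ consecutive windows of length $m$. Each contains a reversal with probability at least $\frac14$. Some realization of the prior thus has
$$\mathbb EN_n\ge n/(16m)\ge c\sqrt{nd}/L.$$

**The term $\sqrt{n/L}$.** Use biases along the first coordinate only, and let $S_t$ now denote the sum of that coordinate. Set
$$h=\lceil4\sqrt{nL}\rceil,\qquad\delta=8L/h,\qquad J=\lfloor n/(2h)\rfloor.$$
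Assign $\mu_j=1-j\delta$, for $0\le j\le J$, to the two models according to the parity of $j$. Since $J\delta\le\frac14$, each midpoint $a_j=(\mu_j+\mu_{j+1})/2$ is at least $\frac34$.

Choose the prior so that
$$\log\{\pi(\mu_{j+1})/\pi(\mu_j)\}=-(2j+1)h\delta a_j.$$
The log posterior ratio of $\mu_{j+1}$ to $\mu_j$ at time $t$ is then
$$\delta\big[a_j\{t-(2j+1)h\}-S_t\big]. \tag{21}$$

By Kolmogorov's inequality, $\max_{t\le n}|S_t|\le h/2$ with probability at least $1-4n/h^2\ge\frac78$. On this event, consider $t=2ih$ with $0\le i\le J$. Expression (21) is at least $\delta h/4=2L$ for $j<i$, and at most $-2L$ for $j\ge i$. So the odds against $\mu_i$ are at most $2/(e^{2L}-1)\le e^{-L}$.

The verdicts at these $J+1$ times alternate. For $C$ large, $\mathbb EN_n\ge\frac78J\ge c\sqrt{n/L}$. ∎

### Finite sample spaces

**Proof of Corollary 6.** Every vector in $\mathcal C$ satisfies $\ell(x)\ge\log g(x)$, and $D=\sum_xg(x)\ell(x)$. So the sublevel sets of $D$ in $\mathcal C$ are compact. Let $D^*$ be the minimum and put $\mathcal C_\varepsilon=\{\ell\in\mathcal C:D\le D^*+\varepsilon\}$. Let $\Theta_\varepsilon$ be the corresponding parameter set, which has positive prior mass. By compactness, the Gaussian width $w_\varepsilon$ of $\mathcal C_\varepsilon$ decreases to $w$ as $\varepsilon\downarrow0$.

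On $\Theta_\varepsilon$ we have $B\le\varepsilon$. The central limit theorem for the outcome frequencies, with their bounded second moments after scaling, gives $\limsup\sqrt t\,\gamma_t\le w_\varepsilon$.

Fix $1\le L'<L$. Let $N_n'$ count reversals at threshold $L'$ for the prior conditioned on $\Theta_\varepsilon$. By (2),
$$\limsup\mathbb EN_n'/\sqrt n\le24w_\varepsilon/L'+22\sqrt{\varepsilon/L'}. \tag{22}$$

It remains to compare $N_n$ with $N'_n$. For fixed $\delta>0$, all outcome frequencies at time $t$ are within a factor $1\pm\delta$ of $g$, except with exponentially small probability. Since $-\log f(x|\theta)\ge0$, its sample average is then within the same factor of its expectation, for all $\theta$ at once. Let $K$ be $D^*$ plus the entropy of $g$. On this event,
$$
\pi_t(\Theta\setminus\Theta_\varepsilon)\le\frac{\exp\{-t[(1-\delta)(K+\varepsilon)-(1+\delta)(K+\varepsilon/2)]\}}{\pi(\Theta_{\varepsilon/2})}.
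$$
For small $\delta$, the right side decays exponentially.

Hence, for every $\zeta>0$, the number $T$ of times with $\pi_t(\Theta\setminus\Theta_\varepsilon)>\zeta$ has finite mean. For small $\zeta$, a verdict at threshold $L$ at any other time is also a verdict at threshold $L'$ for the conditioned prior. Deleting one entry from a list removes at most two changes, so $N_n\le N_n'+2T$. Letting $\varepsilon\downarrow0$ and $L'\uparrow L$ in (22) gives (7). If $\mathcal C^*$ is a single point, then $w=0$. ∎

**Derivation of (8).** This is a classical random-walk calculation. Let $W_t$ be the number of heads minus the number of tails. A verdict occurs when $|W_t|\ge h$, where $h=\lceil L/\log1.5\rceil$. Let $I_t$ be the sign of $W$ at the most recent verdict, with $I_t=0$ before the first. Summation by parts gives
$$I_nW_n=\sum_{t<n}I_t(W_{t+1}-W_t)+2hN_n+h\mathbf 1\{I_n\ne0\}.$$
The sum has mean zero, and $I_nW_n$ differs from $|W_n|$ by at most $2h$. Hence
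$$\mathbb EN_n=\frac{\mathbb E|W_n|}{2h}+O(1)\sim\frac{\sqrt n}{h\sqrt{2\pi}}.$$
The difference between the two vectors in $\mathcal C^*$ takes the values $\pm\log1.5$. So $w=\log1.5/\sqrt{2\pi}$, and (8) follows. ∎
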